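\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\Sol}{\mathrm{Sol}}
\newcommand{\Bool}{\mathit{Bool}}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\Fr}{\mathrm{Fr}}
\newcommand{\Arm}{\mathrm{Arm}}

\begin{document}
\title{The Solution Sets of Simply Typed Unification Modulo $\sigma$ Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{definition}
Types are built from one atomic type $o$. The order of $o$ is $1$ and
that of $A\to B$ is $\max(\mathrm{ord}\,A+1,\mathrm{ord}\,B)$. We fix a
finite, possibly empty, set of typed constants. A {\it metavariable} $X$
has a sort $(x_1{:}A_1,\dots,x_k{:}A_k\vdash B)$, and there are infinitely
many of each sort. The variables $x_i$ form the {\it scope} of $X$. The
{\it $\sigma$-terms} are the well typed terms of the grammar
$$t ::= x \mid c \mid \lambda x.t \mid t\,t \mid X[t_1,\dots,t_k],$$
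where $X[t_1,\dots,t_k]$ has type $B$ and immediate subterms $t_i:A_i$.
We write $\equiv$ for equality up to the names of bound variables.

A {\it valuation} $\theta$ maps each metavariable to a $\sigma$-term of its
type whose free variables are in its scope. It acts by
$\theta(X[\bar t\,])\equiv(\theta X)\{\theta\bar t/\bar x\}$, without
capture and without $\beta$-reduction. A {\it $\sigma$-problem} is a finite
set of equations $t\doteq u$. Its metavariables are its {\it unknowns}, and
$\theta$ is a {\it solution} if $\theta t\equiv\theta u$ for each equation.
A solution is an {\it instance} of $\theta$ if it agrees on the unknowns
with $\rho\circ\theta$ for some valuation $\rho$.
\end{definition}

\begin{remark}
This is unification modulo $\sigma$ in the typed $\lambda\sigma$-calculus
with term metavariables \cite{ACCL,DHK}, written with names as in
\cite{NPP}. Indeed, in a context of length $n$, a well typed explicit
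substitution for $k$ variables is $\sigma$-equal to
$t_1\cdots t_k\cdot{\uparrow^n}$, for terms $t_i$ that are unique modulo
$\sigma$.
\end{remark}

\begin{definition}
We also regard a metavariable of the sort above as a free variable of the
$\lambda$-calculus, of type $A_1\to\dots\to A_k\to B$. The {\it reading}
$|t|$ of a $\sigma$-term is the $\lambda$-term obtained by replacing each
$X[t_1,\dots,t_k]$ by $X\,t_1\dots t_k$. Between $\lambda$-terms, $=$ is
$\beta\eta$-equality, and sets of $\lambda$-terms are taken modulo $=$. A
{\it $\lambda$-problem} is a higher order unification problem in the usual
sense. Its solutions may contain metavariables.

For a $\lambda$-problem $P$ with a distinguished unknown $X$, let $\Sol(P)$
be the set of values of $X$ in the solutions of $P$. For a $\sigma$-problem
$Q$ with a distinguished unknown $X$ of empty scope, let $\Sol(Q)$ be the
set of all $|\theta X|$ where $\theta$ solves $Q$. Several unknowns can be
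observed at once through a tuple $\lambda p.\,p\,X_1\dots X_k$. A set of the
form $\Sol(Q)$ is {\it $\sigma$-definable}, and $Q$ is a {\it translation}
of $P$ if $\Sol(Q)=\Sol(P)$.
\end{definition}

\begin{definition}
An {\it $n$-template} is a $\sigma$-term without free variables in which
every subterm has a type of size at most $n$ and has at most $n$ free
variables. Metavariables are not counted, and their number and arities are
unrestricted. A set $R$ of $\lambda$-terms is {\it bounded} if, for some
$n$, every element of $R$ is an instance of an element of $R$ that is the
reading of an $n$-template.
\end{definition}

\begin{remark}
Dowek \cite{Dowek} proves $\sigma$-unification undecidable by translating
second order problems into it, and raises the question of doing the same
for all higher order problems. As both decision problems are complete for
recursive enumerability, we take the question to be whether the solutions
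can be kept. In the setting just defined, we prove the following.
\begin{itemize}
\item A set of $\lambda$-terms of a given type is $\sigma$-definable if and
only if it is recursively enumerable, closed under instantiation and
bounded (Corollary~\ref{main}).
\item A third order equation in one unknown has no translation, whatever
auxiliary unknowns and types are allowed. So order two is the exact limit
of Dowek's method (Corollary~\ref{limit}).
\item Without constants, a set of closed terms is $\sigma$-definable if and
only if it is recursively enumerable and lies in the applicative closure of
finitely many combinators (Corollary~\ref{closed}).
\item Minimal complete sets of solutions need not exist, either modulo
$\sigma$ or in second order unification (Proposition~\ref{zero}).
\end{itemize}
\end{remark}

\begin{proposition}\label{easy}
A $\sigma$-definable set is recursively enumerable and closed under
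instantiation.
\end{proposition}

\begin{proof}
Being a solution is decidable, and instances of solutions are solutions. A
valuation $\rho$ acts on readings as the substitution
$X\mapsto\lambda\bar x.|\rho X|$. Every substitution has this form, since
every long normal term is a reading.\qed
\end{proof}

\begin{proposition}\label{second}
A $\lambda$-problem whose unknowns have order at most $2$ has a translation.
\end{proposition}

\begin{proof}
This is the argument of \cite{Dowek}. Put the equations in long normal
form, replace each $Y\,\bar t$ by $Y'[\bar t\,]$, and add
$X''\doteq\lambda\bar x.X'[\bar x]$ for the distinguished unknown. The
reading of a solution solves the original problem. Conversely, a long
normal solution of the original problem solves the new one, because
replacing variables of type $o$ by long normal terms preserves long normal
forms.\qed
\end{proof}

\begin{definition}
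The {\it rank} of $\lambda x.t$ is $0$ if $x$ is not free in $t$. Otherwise
it is one more than the greatest rank of an abstraction that occurs in $t$
and in which $x$ is free, the maximum of the empty set being $0$.

Let $\cal T$ be a set of types. Let $t$ be a $\sigma$-term, not a variable,
whose free variables have types in $\cal T$. The {\it pieces} of $t$ are its
maximal proper subterm occurrences that have a type in $\cal T$ and contain
no variable bound above them in $t$. The {\it cap} of $t$ is obtained by
replacing the pieces, from left to right, by variables $z_1,\dots,z_k$.
These are its only free variables.
\end{definition}

\begin{proposition}\label{inv}
A substitution $\xi$ for variables preserves the rank of an abstraction. If
$t$ has pieces $t_1,\dots,t_k$ and the free variables of $t\xi$ have types
in $\cal T$, then $t\xi$ has the same cap as $t$ and has pieces
$t_1\xi,\dots,t_k\xi$.
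\end{proposition}

\begin{proof}
The terms inserted by $\xi$ do not contain the variables bound above them.
So the abstractions of $(\lambda x.t)\xi$ in which $x$ is free are the
images of those of $\lambda x.t$, and the first claim follows by induction.
For the second, $\xi$ acts only inside the pieces. At each position of $t$
it changes neither the type nor the presence of variables bound above.\qed
\end{proof}

\begin{proposition}\label{bounded}
A $\sigma$-definable set is bounded.
\end{proposition}

\begin{proof}
Let $Q$ be a $\sigma$-problem containing $L$ abstractions. Let $\cal T$
consist of the types of the subterms of $Q$ and their subtypes. Given a
solution of $Q$, choose among the solutions of which it is an instance one,
$\theta$, whose values have the fewest nodes in total. We show that the
subterms of $\theta X$ have types in $\cal T$ and at most $L$ free
variables.

Choose $k\in\{1,\dots,L+1\}$ that is not the rank of $\theta u$ for any
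abstraction $u$ of $Q$. Call a term {\it bad} if it is an abstraction of
rank $k$, or has an immediate subterm whose type is not in $\cal T$. For each
cap $K$ take a new metavariable $F_K$, with the type of $K$ and with scope
$\bar z$. Consider the terms whose type, and the types of whose free
variables, are in $\cal T$. On these terms define $\varphi$ by
$$\varphi(t)\equiv F_K[\varphi(t_1),\dots,\varphi(t_m)]$$
if $t$ is bad with cap $K$ and pieces $t_1,\dots,t_m$. On the other terms
$\varphi$ commutes with the top constructor. The recursion stays within the
stated class of terms.

By Proposition~\ref{inv}, a term $t$ that is not a variable is bad if and
only if $t\xi$ is, and induction on $t$ gives
$$\varphi(t\{\bar u/\bar x\})\equiv\varphi(t)\{\varphi(\bar u)/\bar x\}.$$
Put $\theta'Y\equiv\varphi(\theta Y)$ for each unknown $Y$. Then
$\theta'u\equiv\varphi(\theta u)$ for each subterm $u$ of $Q$, by induction.
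If $u$ is $Y[\bar u]$, this is the displayed identity. If $u$ is an
application or an abstraction, it holds because $\theta u$ is not bad.

So $\theta'$ is a solution, and $\theta$ is its instance by $F_K\mapsto K$.
The cap of a bad term has at least two nodes besides the $z_i$: its root,
and either an occurrence of the bound variable or a node whose type is not in
$\cal T$. The map $\varphi$ replaces these nodes by a single one. By
minimality, the values of $\theta$ have no bad subterm.

Hence all their subterms have types in $\cal T$. An abstraction of rank
$r\geq2$ contains one of rank $r-1$, so all their ranks are less than $k$.
Suppose a subterm of $\theta X$ has free variables $x_1,\dots,x_m$, listed
from the outermost binder inwards. Then $x_i$ is free in the abstraction
that binds $x_{i+1}$. The ranks of these $m$ abstractions are therefore
positive and strictly decreasing, and $m\leq L$.\qed
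\end{proof}

\begin{definition}
We write $Y[x\mapsto t]$ for $Y$ with argument $t$ in the place of $x$ and
with each other variable of its scope as its own argument. When no variable
is replaced we write just $Y$. A condition on the values of some unknowns is
{\it expressible} if the valuations that satisfy it are exactly the
restrictions of the solutions of a $\sigma$-problem. A conjunction of
expressible conditions is expressible. Once a valuation is fixed, we leave it
out of the notation.
\end{definition}

\begin{proposition}\label{rewrite}
Let $s$, $t$ be $\sigma$-terms of type $B$, and let
$\ell_\delta\to r_\delta$ be finitely many type preserving rules, all in a
context $\Gamma$ and possibly containing unknowns. Take as new variables the
rule names $\delta$, together with $p:B\to o\to o$ and $\varepsilon:o$. Write
$\langle m_1,\dots,m_N\mid z\rangle$ for $p\,m_1(\dots(p\,m_N\,z))$, and
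$\ell$, $r$ for the substitutions $\delta\mapsto\ell_\delta$,
$\delta\mapsto r_\delta$. Let $G$ be a new unknown of type $o$ whose scope is
$\Gamma$ and the new variables. A valuation solves
$$\langle s\mid G[r]\rangle\doteq
G[\ell,\ \varepsilon\mapsto\langle t\mid\varepsilon\rangle]$$
if and only if $G\equiv\langle m_1,\dots,m_N\mid\varepsilon\rangle$, where
the $m_j$ contain neither $p$ nor $\varepsilon$, and
$$(s,m_1r,\dots,m_Nr)\equiv(m_1\ell,\dots,m_N\ell,t).$$
Consequently the condition $s\to^*t$ is expressible, where a step replaces
an occurrence of some $\ell_\delta$, taken literally, by $r_\delta$.
\end{proposition}

\begin{proof}
Write $G\equiv\langle m_1,\dots,m_N\mid z\rangle$ with $N$ maximal. The left
side of the equation has at least $N+1$ entries. No $\ell_\delta$ contains
$p$, so the right side has only $N$ entries unless $z\equiv\varepsilon$.
Thus $z\equiv\varepsilon$, and we compare the entries from the left.
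Substitution erases nothing, so $m_1$ contains neither $p$ nor
$\varepsilon$, because $s$ does not. Then neither does $m_1r$, nor $m_2$,
and so on. The converse is immediate.

Finally $m\ell\to^*mr$ for every $m$, and each single step has this form.
This includes steps under an abstraction or in an argument of a
metavariable.\qed
\end{proof}

\begin{remark}
From here to Proposition~\ref{converse}, $R$ is a set of terms of type $A$
that is recursively enumerable, closed under instantiation and bounded. We
shall generate the instances of its templates from the root down.

A template may have any number of metavariables, so we keep the values of all
those of type $B$ in one unknown $T_B$, together with switches that select
one of them. The equations cannot pass information through the arbitrary
parts of $T_B$, yet all the switches and argument places of one copy of
$T_B$ must agree on the subterm that is being generated. They will learn it
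from the {\it time} at which the copy is made.
\end{remark}

\begin{definition}
Take $n$ as in the definition of boundedness, and large enough for the set
$\cal T$ of types of size at most $n$ to contain $A$ and
$\Bool=o\to o\to o$. The letters $B,B'$ now range over $\cal T$. Let $\Delta$
be a list of $n+1$ variables of each type of $\cal T$, and let $B^+$ be the
type of $\lambda\Delta.t$ for $t:B$.

A {\it node} is either a special symbol $D_B$ of type $B$, or a
$\sigma$-term, not taken up to renaming, whose free and bound variables are
in $\Delta$ and whose subterms have types in $\cal T$. Renaming its binders
from the root down turns any $n$-template into a node. Fix nodes
$\mathit{true}\equiv\lambda xy.x$ and $\mathit{false}\equiv\lambda xy.y$ of
type $\Bool$.

Number the metavariables $F_0,F_1,\dots$ and the nodes $u_0,u_1,\dots$
effectively. The $D_B$ come first, each node comes after its proper
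subterms, and $\mathit{true}$ and $\mathit{false}$ come before all nodes
$F_j[\dots]$. Let $I$ be the recursively enumerable set of those $i$ for
which $u_i$ is a $\sigma$-term without free variables and $|u_i|\in R$.
Thus $R$ is the set of instances of the $|u_i|$ with $i\in I$.

For $a\in\mathbb N$, let $\ch(i,a,B)$ be the number of the following node:
\begin{itemize}
\item the $l$-th immediate subterm of $u_i$, if $a=2l$ and this subterm
exists and has type $B$;
\item if $u_i$ is $F_j[\dots]$, $a$ is odd and $B=\Bool$, the node
$\mathit{true}$ when $a=2j+1$ and the node $\mathit{false}$ otherwise;
\item $D_B$ in all other cases.
\end{itemize}
Then $\ch(i,a,B)<i$ unless $u_i$ is a special symbol. The {\it kind} $g(i)$
records the type and the top constructor of $u_i$. For an application it
includes the type of the argument, and for an abstraction the bound variable.
For $F_j[\dots]$ it omits $j$. There are finitely many kinds.
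\end{definition}

\begin{definition}
Take new variables $0$, $\circ$, $\bullet_g$ (one for each kind), $q_B$,
$q_*$, $q_f$ of type $o$, and
$$S,\nu:o\to o,\qquad\kappa_B:o\to B^+,\qquad w_B:o^d\to B^+\to B^+,$$
where $d\geq3$ is fixed in the next proof. A {\it numeral} is a term $S^a0$.
A {\it $B$-cell} with {\it state} $q$ and {\it registers} $t_1,\dots,t_d$ is
the term
$$C_B(q;t_1,\dots,t_d)\equiv
w_B\ q\ t_1\dots t_{d-2}\ (\nu\,t_{d-1})\ (\kappa_B\,t_d).$$
A $B$-cell whose registers are numerals is {\it fresh, of address $a$}, if
$q\equiv q_B$ and $t_1\equiv S^a0$. It is {\it initial} if $q\equiv q_*$ and
$B=A$. We put $\Fr_B(a)\equiv C_B(q_B;S^a0,0,\dots,0)$. If $k>i$ and $u_i$
has type $B$, we put
$$\Arm(k,i)\equiv
C_B(q_f;\,0,\dots,0,\ S^k{\circ},\ S^{k-i-1}{\bullet_{g(i)}}).$$
The last two registers of this {\it armed} cell are its {\it clock} and its
{\it timer}.

We write $s\rightsquigarrow t$ if $t$ is obtained from $s$ by replacing each
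fresh $B$-cell of address $a$ by some $\Arm(k,\ch(k,a,B))$, and each initial
cell by some $\Arm(i+1,i)$ with $i\in I$. The numbers $k$ and $i$ are chosen
independently for each cell.
\end{definition}

\begin{proposition}\label{arm}
For a suitable $d$, the condition $s\rightsquigarrow t$ is expressible
whenever $q_*$ and the $q_B$ are not free in $t$.
\end{proposition}

\begin{proof}
The permitted replacements form a recursively enumerable set. So there is a
nondeterministic counter machine \cite{Minsky} whose runs from $q_B$ or $q_*$
to $q_f$ perform exactly these replacements. Its last instruction also
changes the final $0$ of the last two registers to $\circ$ and $\bullet_g$.
Let $d$ be its number of registers, and take its other states to be new
variables. We may assume that no instruction leaves $q_f$, and that every
other state belongs to one type, which is kept until $q_f$ is reached.

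An instruction $\delta$ consists of a rule $\delta^0:q\to q'$ and, for each
register $l$, a rule $\delta^l$ applied at the end of the numeral, among
$$0\to0,\qquad0\to S0,\qquad S0\to0,\qquad0\to\circ,\qquad0\to\bullet_g.$$
It may also test some registers for zero, and their rules then have left
side $0$. Write the equation of Proposition~\ref{rewrite} for $s$, $t$ and
all these rules. Call a {\it move} a term
$$C_B(\delta^0;S^{a_1}\delta^1,\dots,S^{a_d}\delta^d),$$
where $B$ is the type of the source state of $\delta$, and $a_l=0$ if $\delta$
tests register $l$.

We require that every rule name in $G$ lie in a move. To express this, apply
Proposition~\ref{rewrite} again, to $G\to^*G'$, with the rules
$$S\delta^l\to\delta^l\quad(l\geq1\text{ not tested by }\delta),\qquad
C_B(\delta^0;\delta^1,\dots,\delta^d)\to\mathit{ok}_B.$$
Here the $\mathit{ok}_B$ are new variables, and the scope of the new unknown
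$G'$ is that of $G$ with the $\mathit{ok}_B$ in place of the rule names. If
the requirement holds, these rules remove all rule names. Conversely, the
requirement holds of $G'$ and is preserved by the reversed rules.

Each step from $m_j\ell$ to $m_jr$ now executes one instruction in each of
some disjoint cells whose registers are numerals, and changes nothing else.
Any single execution is such a step. The intermediate states occur in neither
$s$ nor $t$, and $q_B$ and $q_*$ do not occur in $t$. So the two equations
can be solved exactly when $t$ results from running each fresh or initial
cell of $s$ to the state $q_f$.\qed
\end{proof}

\begin{proposition}\label{converse}
The set $R$ is $\sigma$-definable.
\end{proposition}

\begin{proof}
Let $\Gamma$ consist of $0,S,\nu,q_f$, the $\kappa_B$ and the $w_B$. Take new
variables $h_B:B^+\to B$. Let $D_B$ be an unknown of type $B$ and empty
scope. Let $T_B$ be an unknown of type $B$ whose scope is $\Gamma$, the
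$q_{B'}$ and the $h_{B'}$. We impose three conditions.

\smallskip\noindent{\it First condition.} Each $T_B$ is obtained from a term
$e_B$, whose free variables are in $\Gamma$ or are new variables
$x_{a,B'}:B'$, by replacing each occurrence of $x_{a,B'}$ by $h_{B'}$ applied
to a fresh $B'$-cell of address $a$.

As in the previous proof, this is expressed by $T_B\to^*T'_B$, with the rules
$S0\to0$ and $h_{B'}\,\Fr_{B'}(0)\to\mathit{ok}'_{B'}$. The scope of $T'_B$
is $\Gamma$ and the new variables $\mathit{ok}'_{B'}$.

\smallskip\noindent{\it Second condition.} To each kind $g$ of type $B$
associate a term $E_g:B^+$, as follows.
$$\begin{array}{l@{\qquad}l}
\text{special symbol} & \lambda\Delta.\,D_B\\
\text{variable or constant }x & \lambda\Delta.\,x\\
\text{application, argument of type }B' &
\lambda\Delta.\,(\Fr_{B'\to B}(2)\,\Delta)\,(\Fr_{B'}(4)\,\Delta)\\
\text{abstraction on }x\text{, body of type }B' &
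\lambda\Delta.\lambda x.\,\Fr_{B'}(2)\,\Delta\\
\text{metavariable} &
\lambda\Delta.\,T_B[h_{B'}\mapsto\lambda f.f\Delta\text{ for all }B']
\end{array}$$
In the fourth line, the inner $\lambda x$ binds the $x$ of the last $\Delta$.
With the notation of Proposition~\ref{rewrite}, consider the rules
$$S{\circ}\to\circ,\qquad S{\bullet_g}\to\bullet_g,\qquad
\kappa_B\,{\bullet_g}\to E_g\quad(g\text{ of type }B).$$
Let $G$ be a new unknown whose scope is $\Gamma$, the rule names, $p$ and
$\varepsilon$. Let $Y:A^+$ be a new unknown whose scope is $\Gamma$ and a new
variable $v:o$. Neither scope contains $\circ$ or a $\bullet_g$. The
condition, expressible by Proposition~\ref{arm}, is
$$\langle\,C_A(q_*;0,\dots,0)\mid G[r]\,\rangle\ \rightsquigarrow\
G[\ell,\ \varepsilon\mapsto
\langle\,Y[v\mapsto\nu\,{\circ}]\mid\varepsilon\,\rangle].$$

\noindent{\it Third condition.} Let $\zeta$ map each $w_B$ to the projection
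on its argument of type $B^+$, and each other variable of the scope of $Y$
to a new unknown of empty scope. Let $\bar D$ be the list $\Delta$ with each
variable of type $B$ replaced by $D_B$. The condition is
$X\doteq Y[\zeta]\,\bar D$, where $X$ is the distinguished unknown.

\smallskip\noindent{\it The form of the solutions.} Fix values of the $T_B$
that satisfy the first condition, and values of the $D_B$. The relation
$\rightsquigarrow$ acts on a list entry by entry and creates neither $p$ nor
$\varepsilon$. So the argument of Proposition~\ref{rewrite} shows that the
second condition means
$G\equiv\langle m_1,\dots,m_N\mid\varepsilon\rangle$ and
$$C_A(q_*;0,\dots,0)\rightsquigarrow m_1\ell,\qquad
m_jr\rightsquigarrow m_{j+1}\ell,\qquad
m_Nr\rightsquigarrow Y\{\nu\,{\circ}/v\}.$$
Here $N>0$, since $Y$ contains no $\bullet_g$. As $m_j$ contains neither
$\circ$ nor a $\bullet_g$, the step from $m_j\ell$ to $m_jr$ rewrites
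{\it every} occurrence of these variables.

There are thus $N$ rounds. In each round, every clock loses one $S$. Every
timer loses one $S$ or, if it has none, is replaced together with its
$\kappa_B$ by $E_g$. The fresh cells so created are then armed. No clock is
ever removed, and at the end all clocks are $\circ$. Therefore a cell can
become $\Arm(k,i)$ only when exactly $k$ rounds remain.

The timer of such a cell is replaced by $E_{g(i)}$ in the $(k-i)$-th
following round, after which $i$ rounds remain. So a fresh $B$-cell of
address $a$ in this copy of $E_{g(i)}$ must become $\Arm(i,\ch(i,a,B))$. The
whole process is therefore determined by the number $i_0\in I$ chosen for the
initial cell. Conversely, for any $i_0\in I$ these choices are possible,
because $\ch(i,a,B)<i$. After $i_0+1$ rounds they leave all clocks at $\circ$
and no timer, so they satisfy the second condition.

The result is $Y\equiv W_{i_0}$, where for $u_i$ of type $B$ we define
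$W_i\equiv w_B\,q_f\,0\dots0\,v\,V_i$, and $V_i$ is $E_{g(i)}$ with each fresh
$B'$-cell of address $a$ replaced by $W_{\ch(i,a,B')}$.

Define a valuation $\rho$ as follows. If $F_j$ has sort
$(z_1{:}B_1,\dots,z_k{:}B_k\vdash B)$, with all types in $\cal T$, then
$\rho F_j$ is $e_B\zeta$ with
\begin{itemize}
\item $z_l$ in place of $x_{2l,B_l}$,
\item $\mathit{true}$ in place of $x_{2j+1,\Bool}$, and $\mathit{false}$ in
place of $x_{a,\Bool}$ for the other odd $a$,
\item $D_{B'}$ in place of each remaining $x_{a,B'}$.
\end{itemize}
For a special symbol, let $\rho D_B$ be the value of the unknown $D_B$. Then
$$|W_i\zeta|=|V_i\zeta|=\lambda\Delta.|\rho u_i|.$$
The first equality holds because $w_B\zeta$ is a projection. The second
follows by induction on $i$, and is immediate from the table for the first
four kinds. If $u_i$ is $F_j[t_1,\dots,t_k]$, the induction hypothesis shows
that $|V_i\zeta|$ is $\lambda\Delta.|e_B\zeta|$ with
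$|\rho u_{\ch(i,a,B')}|$ in place of each $x_{a,B'}$. No variable of $\Delta$
is free in $e_B\zeta$. By the definition of $\ch$, this term is therefore
$\lambda\Delta.|(\rho F_j)\{\rho\bar t/\bar z\}|$, as required.

Since $u_{i_0}$ has no free variable, the third condition gives
$|X|=|\rho u_{i_0}|$. This term belongs to $R$.

\smallskip\noindent{\it All of $R$ is obtained.} An element of $R$ has the
form $|\rho_0u_{i_0}|$, with $i_0\in I$ and $\rho_0$ a valuation. Let
$F_{j_1},\dots,F_{j_s}$ be the metavariables of type $B$ in $u_{i_0}$. Let
$f_j$ be $\rho_0F_j$ with each $z_l:B_l$ renamed $x_{2l,B_l}$. Take
$$e_B\equiv\lambda\bar y.\ x_{2j_1+1,\Bool}\,(f_{j_1}\bar y)\,
\bigl(\dots(x_{2j_s+1,\Bool}\,(f_{j_s}\bar y)\,0)\bigr),$$
where $\bar y$ lists the arguments of $B$, and choose the unknowns of empty
scope other than $X$ arbitrarily. Then $|\rho F_j|=|\rho_0F_j|$ for each
metavariable $F_j$ of $u_{i_0}$, and so $|X|=|\rho_0u_{i_0}|$.\qed
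\end{proof}

\begin{corollary}\label{main}
A set of $\lambda$-terms of a given type is $\sigma$-definable if and only if
it is recursively enumerable, closed under instantiation and bounded. In
particular, a $\lambda$-problem $P$ has a translation if and only if
$\Sol(P)$ is bounded.
\end{corollary}

\begin{proof}
By Propositions~\ref{easy}, \ref{bounded} and \ref{converse}. The set
$\Sol(P)$ always has the first two properties.\qed
\end{proof}

\begin{proposition}\label{origin}
Let $s:o$ be a $\lambda$-term and $\rho$ a substitution such that
$s\rho=v\,\bar t$, where the terms $\bar t$ are normal and the variable $v$
is free neither in $s$ nor in $\bar t$. Then $(x\rho)\,\bar u=v\,\bar t$ for
some $x$ in the domain of $\rho$ and some terms $\bar u$ in which $v$ is not
free.
\end{proposition}

\begin{proof}
Restrict $\rho$ to the free variables of $s$, and rename the variables of its
domain so that they do not occur in its values. Put $s_0\equiv s$. If head
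reduction takes $s_{j-1}$ to $x\,\bar u$ with $x$ in the domain of $\rho$,
put $s_j\equiv(x\rho)\{v_j/v\}\,\bar u$, with $v_j$ new.

Applying $\rho$ and renaming all the $v_j$ to $v$ turns this process into a
$\beta$-reduction of $s\rho$. Each passage from $s_j$ to $s_{j+1}$ with
$j\geq1$ takes at least one step, so the process stops. The last head variable
is sent to $v$, and $v$ itself occurs in no $s_j$. So this head is some $v_j$.

Consider this stage, $s_j\equiv(x\rho)\{v_j/v\}\,\bar u$, in which $v_j$ is
not free in $\bar u$. Let $\pi$ rename to $v$ the $v_i$ with $i\neq j$. The
terms $s_i\rho\pi$ for $i\geq j$ are all equal. So the normal form of
$s_j\rho\pi$ has head $v_j$, and it becomes $v\,\bar t$ when $v_j$ is renamed
to $v$. Hence $(x\rho)\{v_j/v\}\,(\bar u\rho\pi)=v_j\,\bar t$. It remains to
exchange $v$ and $v_j$.\qed
\end{proof}

\begin{proposition}\label{third}
Let $X$ have type $(o\to o)\to(o\to o\to o)\to o\to o$. The set of solutions
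of the following equation is not bounded:
$$\lambda bceg.\ X\,(\lambda y.\,b\,(g\,y))\,(\lambda xy.\,c\,x\,(g\,y))\,e
\ \doteq\
\lambda bceg.\ X\,b\,(\lambda xy.\,g\,(c\,x\,y))\,(g\,e).$$
\end{proposition}

\begin{proof}
Let $X$ be $\lambda bce.w$, in long normal form. The left side inserts $g$
above the last argument of each $b$ and each $c$ in $w$. The right side
inserts $g$ above each subterm of type $o$ with head $c$ or $e$. They agree
exactly when $b$, $c$ and $e$ occur only in complete chains
$b\,(c\,t_1(\dots(c\,t_j\,e)))$. Take new variables $\tau_j:o^j\to o$, and
let $\chi$ be the substitution
$$\tau_j\mapsto\lambda y_1\dots y_j.\,b\,(c\,y_1(\dots(c\,y_j\,e))).$$
The solutions are thus the terms $\lambda bce.\,w'\chi$, where $b,c,e$ are
not free in $w'$. On such terms $w'$ the map $\chi$ is injective.

Suppose the set is bounded, with parameter $n$. Call a type, or a variable of
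that type, {\it small} if the type has size at most $n$. Interpret types in the
full hierarchy of functions over $\{0,1\}$. Choose $N>n$ such that each small
type has fewer than $2^N$ tuples of arguments. Write $\tau$ for $\tau_N$ and
$\bar y$ for $y_1\dots y_N$. Take $F:(o^N\to o)\to o$, and put
$\Omega=F\,(\lambda\bar y.\,\tau\,\bar y)$.

\smallskip
(1) {\it If $\tau$ is not free in $s$, and $\rho$ replaces small variables by
terms in which no $y_i$ is free, then $s\rho\neq\tau\,\bar y$.}

Otherwise Proposition~\ref{origin} gives $a\,\bar u=\tau\,\bar y$, where $a$
has a small type and contains no $y_i$, and $\bar u$ does not contain $\tau$.
Fix values for the constants and the other free variables. Two distinct values
of $\bar y$ give the same value to $\bar u$. They then give the same value to
$\tau\,\bar y$, whatever the value of $\tau$, which is absurd.

\smallskip
(2) {\it If $\tau$ is not free in the long normal term $w:o$, and $\rho$
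replaces small variables by terms in which $F$ is not free, then
$w\rho\neq\Omega$.}

Take a counterexample with $w$ of least size. If the head of $w$ is not in the
domain of $\rho$, then $w$ is $F\,(\lambda\bar y.s)$ and
$s\rho=\tau\,\bar y$, against (1). So $w$ is $x\,w_1\dots w_k$ with $x$ in
the domain of $\rho$. Apply Proposition~\ref{origin}, with $v=F$, to the term
$(x\rho)\,z_1\dots z_k$ and the substitution $z_i\mapsto w_i\rho$, the $z_i$
being new. We get $(w_i\rho)\,\bar u=\Omega$, with $F$ not free in $\bar u$.
Write $w_i\equiv\lambda\bar x.w''$. The variables $\bar x$ are small, since
$x$ is. Extending $\rho$ by $\bar x\mapsto\bar u$ makes $w''$ a smaller
counterexample.

\smallskip
Now the solution $\lambda bce.\,\Omega\chi$ is an instance of a solution
$\lambda bce.\,w'\chi$ that is the reading of an $n$-template. Let $\rho$ be
the instantiation, restricted to the metavariables of the template. Its
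values contain none of $b,c,e,\tau_j$, so $w'\rho=\Omega$ by injectivity of
$\chi$. All the argument types of these metavariables are small, so $F$ is not
free in $w'$. By Proposition~\ref{origin}, $(H\rho)\,\bar u=\Omega$ for one of
them, $H$, with $F$ not free in $\bar u$. Write $H\rho=\lambda\bar x.w$ in long
normal form. Then $w\{\bar u/\bar x\}=\Omega$, which contradicts (2).\qed
\end{proof}

\begin{corollary}\label{limit}
All $\lambda$-problems with unknowns of order at most $k$ have a translation
if and only if $k\leq2$.
\end{corollary}

\begin{proof}
By Propositions~\ref{second}, \ref{bounded} and \ref{third}.\qed
\end{proof}

\begin{definition}
In this definition and the two statements that follow there are no
constants. A term is {\it closed} if it has neither free variables nor
metavariables. A set of closed terms is {\it finitely generated} if its
elements are equal to applicative combinations of finitely many closed terms.
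\end{definition}

\begin{proposition}\label{joly}
The set of all closed terms of an inhabited type $A_1\to\dots\to A_k\to o$ is
finitely generated if and only if the type has order at most $3$, or each
$A_i$ is $o$, $o\to o$ or of the form $(o\to\dots\to o)\to o$.
\end{proposition}

\begin{proof}
This is Joly's theorem \cite{Joly}.\qed
\end{proof}

\begin{corollary}\label{closed}
A set of closed terms of a given type is $\sigma$-definable if and only if it
is recursively enumerable and finitely generated. Hence a third order problem
has a translation if all the values of its distinguished unknown are closed.
On the other hand, for $X:(((o\to o)\to o)\to o)\to o\to o$, the matching
problem
$$X\,(\lambda k.\,k\,(\lambda x.x))\doteq\lambda a.a$$
has only closed solutions and has no translation.
\end{corollary}

\begin{proof}
The applicative combinations of finitely many closed terms are $n$-templates
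for a fixed $n$. Conversely, let $R$ be a bounded set of closed terms, with an
element $t_0$. Each $t\in R$ is equal to the reading of a node without free
variables. Replace each subterm $F[\dots]$ of type $B$ in this node by a new
variable $\bot_B$, and add the $\bot_B$ to $\Delta$. This is an instantiation,
so the resulting term $u$ is still equal to $t$.

By induction on $u$, the term $\lambda\Delta.u$ is equal to an applicative
combination of the terms
$$\lambda\Delta.x,\qquad\lambda fg.\lambda\Delta.\,f\Delta\,(g\Delta),\qquad
\lambda f.\lambda\Delta.\lambda x.\,f\Delta\qquad(x\in\Delta),$$
taken at finitely many types. Moreover
$t=(\lambda f\bar y.\,f\,\bar d\,\bar y)\,(\lambda\Delta.u)$, where each term
of $\bar d$ has the form $\lambda\bar z.\,t_0\,\bar y$. So $R$ is finitely
generated. The first two claims now follow from Corollary~\ref{main} and
Proposition~\ref{joly}.

For the last claim, let $X$ be $\lambda\Phi a.w$ in long normal form. Then $w$
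is a chain of constructors $\Phi\,(\lambda g.\,{\cdot})$ and $g\,({\cdot})$,
which ends either in $a$ or in a term headed by a metavariable. Substituting
$\lambda k.k\,(\lambda x.x)$ for $\Phi$ deletes the chain. So the solutions are
exactly the closed terms of this type, and by Proposition~\ref{joly} they are
not finitely generated.\qed
\end{proof}

\begin{definition}
A set of solutions of a problem is {\it complete} if every solution is an
instance of one of its elements. It is {\it minimal} if none of its elements
is an instance of another.
\end{definition}

\begin{proposition}\label{zero}
Let $X$ have sort $(x{:}o,y{:}o\vdash o)$ and $Y$ have sort $(z{:}o\vdash o)$.
The $\sigma$-problem $X[z,z]\doteq Y[Y[z]]$ has no minimal complete set of
solutions. Neither has the second order problem
$\lambda z.\,X\,z\,z\doteq\lambda z.\,Y\,(Y\,z)$.
\end{proposition}

\begin{proof}
Only variables of type $o$ are replaced below, so the same proof applies to
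$\sigma$-terms and to the bodies of long normal terms.

If the value of $Y$ has $m$ occurrences of $z$, then that of $Y[Y[z]]$ has
$m^2$, indexed by pairs $(i,j)$. To solve the equation is to choose, for each
of them, a variable $M_{ij}\in\{x,y\}$ to stand at this place in the value of
$X$. A solution with matrix $M$ is thus an instance of the solution $\theta_M$
given by
$$Y\mapsto F[z,\dots,z],\qquad
X\mapsto F[\,F[M_{11},\dots,M_{1m}],\dots,F[M_{m1},\dots,M_{mm}]\,].$$
If $M$ is a principal submatrix of $M'$, then $\theta_M$ is an instance of
$\theta_{M'}$, obtained by dropping arguments. So any two solutions are
instances of a third, and a minimal complete set would have just one element.
Every solution would then be an instance of a single $\theta_M$.

But an instance of $\theta_M$ has a matrix of the form $(M_{f(i)f(j)})$, where
$f(i)$ says which variable of the scope of $F$ stands at the $i$-th occurrence
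of such a variable in the value of $F$. This matrix has at most $m$ distinct
rows, whereas every square matrix comes from a solution.\qed
\end{proof}

\begin{remark}
The equation of Proposition~\ref{rewrite}, which compares a list with a shifted
copy of itself, goes back to Goldfarb \cite{Goldfarb}. Its use for ground
rewriting and machine runs follows Plaisted \cite{Plaisted} and Levy and Veanes
\cite{LV}. These works, like \cite{Dowek}, concern solvability. The link
between finite generation and a bound on the number of variables is in Joly
\cite{Joly}, who answers a question of Statman. Huet \cite{Huet} showed that
minimal complete sets may fail to exist in higher order unification. We know
of no earlier example of order two.

Corollary~\ref{main} makes precise the suggestion in \cite{Dowek} that $\sigma$
is a second order formalism. It can perform any computation, and it can handle
any number of metavariables of any arity. What it cannot control is an
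unbounded number of types, or of variables bound at the same time. In particular
the obstacle disappears if solutions may be returned as codes, since every
recursively enumerable set of Church numerals is $\sigma$-definable.

We have not treated untyped terms, substitution metavariables, or the matching
problems of \cite{Dowek,GS}. We also leave open the description of the solution
sets of $\sigma$-problems up to $\equiv$, rather than up to
$\beta\eta$-equality.
\end{remark}

\end{document}
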